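# Certifying predictive safety filters for all time at a constant rate of posterior simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive safety filter protects a learning controller by keeping a backup plan. Proofs that it does so at all times with probability $1-\delta$ typically rest on confidence sets, on Lipschitz and stabilizability constants, or on a union bound over time. We show that none of these is needed if the probabilistic model is correct and can be sampled after real and simulated observations, the state is measured, a terminal safe set is known, and the learner has no private information about the system. We give a run-time audit that can be wrapped around any filter that supplies backup plans. For $\delta=2/M$ with $M$ an integer, the audited loop satisfies the constraints forever with probability at least $1-\delta$. If the wrapped filter fails with probability at most $\rho$ under every rule for when to fall back, the probability that the audit ever interferes is at most $3\rho/\delta$. The expected long-run cost is at most $32/\delta$ simulated backups per step, in any dimension. Up to constant factors, the interference bound is optimal among all filters and the cost is optimal among black-box audits. The audit restarts each failed simulation one step later. For black-box audits without such restarts, the cost per step must grow linearly with time.

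## 1 Introduction

Reinforcement learning (RL) finds good controllers by trying inputs whose consequences are unknown, and on a physical system some of these inputs must never be tried. The predictive safety filter of Wabersich and Zeilinger (2021), cited below as WZ, separates the two concerns. It lets an input through if a backup plan can still bring the system to a known safe set, and modifies the input otherwise. WZ ask three things of such a filter. The constraints should hold at all times with a prescribed probability under a Bayesian model. This should be true for any learner. The learner should be overruled only when that probability demands it.

Theorem 4.6 of WZ gives the first two properties. It assumes incremental stabilizability, a confidence set valid for all times, and smallness conditions on the model error and its Lipschitz constant. These constants are hard to compute, so WZ tune the design and verify it offline for one learner and a finite horizon. They give no bound for the third property.

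Simulation is the natural way to avoid such assumptions, since a Bayesian model is usually easier to sample than to bound. The obstacle is time. A test with $M$ simulations cannot see a failure probability far below $1/M$, and unboundedly many such risks can add up to certain failure. A union bound responds with ever more simulations. It also charges every backup for its risk, although almost no backup is executed. We remove both costs.

*Concept:* We treat the filter as an untrusted *candidate* and audit its proposals while the system runs. If the audit objects, it executes the stored backup once. A backup risk of order $\delta$ therefore has to be paid for only once. What accumulates over time is the chance that the next observation raises the risk above this level. The audit measures that quantity. Whenever a simulated backup fails, it returns to the first simulated observation and checks whether failure had already become likely there.

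*Contributions:* We measure a candidate by its *interruptible risk* $\rho$, the largest failure probability obtainable by ordering a fallback at some stopping time. Under Assumptions 3.1 and 3.2 (a correct model that can be sampled, a learner without private information, and a terminal safe set) we prove the following for arbitrary measurable dynamics.

1. Every audited candidate is safe for all time with probability at least $1-\delta$. The audit ever interferes with probability at most $3\rho/\delta$. In $K$ steps it uses at most $(32+o(1))K/\delta$ simulated backups in expectation (Theorem 4.2).
2. No filter can replace $3/\delta$ by less than $1/(2\delta)-1$. Black-box audits with comparable guarantees need $\Omega(K/\delta)$ simulations. They need $\Omega(K^2/\delta)$ if they simulate only from the actual history (Theorem 4.3).

Filters built on a credible set of probability $1-\varepsilon$ have $\rho\le\varepsilon$. On finite tasks, so does every deterministic filter that meets the chance constraint at level $\varepsilon$ for all learners (Lemma 3.5). Such a design can therefore be certified at run time, even if nobody can prove it correct.

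*Discussion:* The guarantee is averaged over the prior, as in the Bayesian construction of WZ. Their robust argument also covers a learner who knows the true parameters, and ours does not. We count simulations, and the cost of one simulation depends on the model. Finally, interference is measured relative to the backups that are offered. Section 4.3 shows how to obtain these by scenario optimization.

## 2 Related Work

*Filters based on uncertainty sets:* Leeman et al. (2023) reduce the conservatism of predictive filters for linear systems. Prajapat et al. (2025b) obtain exploration guarantees from Gaussian process confidence sets. Kim et al. (2026) compare several backup-based architectures. The set-based guarantees, like that of WZ, make all backups safe simultaneously. Section 5.1 shows that this can require a margin growing like the square root of the number of parameters where a constant margin suffices.

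*Sampling-based safety:* The scenario approach (Calafiore and Campi, 2006) certifies one decision, and sequential validation (Alamo et al., 2015) distributes the error probability over repeated tests. The closest architecture to ours is statistical model predictive shielding (Bastani et al., 2021). It tests each backup by simulation and adds up the errors over time. Cherenson et al. (2026) test backups by sampling under distributional ambiguity.

Prajapat et al. (2025a) and Vignola et al. (2026) draw enough models that one is uniformly close to the truth, and tighten the constraints by the remaining discrepancy. Their guarantees hold for a fixed true system, which is stronger than ours in kind. Their sample sizes are governed by a small-ball probability, which deteriorates exponentially with model complexity.

*Risk budgets:* Dividing a joint chance constraint by Boole's inequality is standard (Ono and Williams, 2008). Carrying the remaining risk as an additional state is also known (Bouchard et al., 2009; Wang and Gros, 2021; Hamel-De le Court et al., 2025). Cordiano et al. (2026) treat infinite-horizon chance-constrained optimal control. We use the martingale budget idea in Section 4.1. To our knowledge, the allocation rule there, its interference bound and the sampled audit are new.

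*Probabilistic tools:* Bounding a stopped process by a threshold plus the sum of its excesses is a device from prophet inequalities (Samuel-Cahn, 1984). Comparing reality with exchangeable simulated copies goes back to Monte Carlo tests (Barnard, 1963). Our inner loop is a gambler's ruin, as used in sequential testing (Wald, 1945) and in Bernoulli factories (Huber, 2016). Checking one run in place of verifying a program is the viewpoint of Blum and Kannan (1995).

## 3 Problem Statement

*Notation:* We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$. All sets and maps are assumed measurable.

Consider the system
$$x(k+1)=f\big(x(k),u(k),w(k);\theta\big), \tag{1}$$
with measured state $x(k)$ and input $u(k)\in\mathbb U$. The parameter $\theta$ may be infinite-dimensional and has a known prior. The noise $w$ has a known law and may be absent, as in WZ. Given a state constraint set $\mathbb X$, we require
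$$\Pr\big(x(k)\in\mathbb X\text{ for all }k\ge0\big)\ge1-\delta. \tag{2}$$
All controllers below take values in $\mathbb U$, so the input constraints always hold.

Let $h_k=(x(0),u(0),\dots,x(k))$ be the history, and let $P(\cdot\mid h,u)$ be the posterior predictive law of the next state.

**Assumption 3.1.** Given the history and all random numbers drawn so far by the learner, the filter and the audit, $x(k+1)$ has law $P(\cdot\mid h_k,u(k))$. We can sample $P(\cdot\mid h,u)$ for actual and simulated histories $h$.

The first part holds when $\theta$ follows the prior and these random numbers are independent of $\theta$ and $w$. The second holds for Bayesian linear regression and Gaussian processes with Gaussian or no noise, where $P$ is an explicit Gaussian.

**Assumption 3.2.** We know a set $\mathcal S^t\subseteq\mathbb X$ and a terminal controller that almost surely keeps the state in $\mathbb X$ forever when started in $\mathcal S^t$. Moreover, $x(0)\in\mathcal S^t$.

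**Definition 3.3.** A *plan* is a feedback law, possibly randomized and history-dependent, with a finite deadline at which the terminal controller takes charge. It *fails* if the state leaves $\mathbb X$ at any time, past or future, or lies outside $\mathcal S^t$ at the deadline. Its *risk* at a history is its conditional failure probability. A *rollout* simulates the plan with $P$ up to its deadline, which decides failure.

For a task of finite length, a plan may instead run to the end of the task. Then only leaving $\mathbb X$ counts as failure.

A *candidate* consists of a learner together with any filter. At time $k$ it proposes a plan $\beta_k$ whose first input is the one it wants to apply. It may modify the learner's requests as often as it likes, and it may propose the same plan repeatedly. We write $\beta_{-1}$ for the terminal controller.

In the *free run*, the first input of every proposal is applied. Let $\mathcal F_k$ contain the history, the proposals and the candidate's random numbers up to time $k$. Let $V_k$ be the risk of the stored plan $\beta_{k-1}$ at $h_k$. Thus $V_0=0$, and the risk of $\beta_k$ when it is proposed is $\mathbb E[V_{k+1}\mid\mathcal F_k]$.

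**Definition 3.4.** The *interruptible risk* of a candidate is
$$\rho=\sup_\nu\ \mathbb E[V_\nu;\ \nu<\infty],$$
where $\nu$ ranges over the $(\mathcal F_k)$-stopping times of the free run.

The expectation is the probability of failing when the candidate is ordered to fall back at time $\nu$. It counts violations before $\nu$ as well. The audit will not need to know $\rho$.

**Lemma 3.5.** We have $\rho\le\varepsilon$ in each of the following cases.

(a) There is a set $C$ of prior probability at least $1-\varepsilon$ such that every proposed plan succeeds whenever $\theta\in C$.

(b) The task is finite, and the filter is deterministic and satisfies (2) at level $\varepsilon$ for every learner. Each plan applies the filter's current output and then runs the filter with a constant request.

When its hypotheses hold, the proof of Theorem 4.6 of WZ establishes (a) for their credible-set construction. The plan is then their shrinking-horizon fallback. Proofs of all numbered statements are in the appendix.

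## 4 Audited predictive safety filter

We first assume that risks can be evaluated exactly, which shows what has to be paid for. We then replace exact evaluation by rollouts.

### 4.1 Exact (simplified) audit

**Algorithm 1.** Set $W_0=\delta$. At each time $k$:

1. Accept the proposal if its risk is at most $W_k$. Otherwise select any plan of risk at most $W_k$, for example one whose first input is close to the request.
2. Let $V_{k+1}$ denote the risk of the selected plan after the next observation. Choose the largest $c_k\in[0,W_k]$ with
$$c_k+\mathbb E\big[(V_{k+1}-c_k)_+\mid\mathcal F_k\big]=W_k. \tag{3}$$
3. Apply the first input, observe the state, and set $W_{k+1}=\max\{V_{k+1},c_k\}$.

Step 1 is always feasible, because the stored plan has risk $V_k\le W_k$. The left side of (3) is continuous in $c_k$. It is at most $W_k$ at $0$ and at least $W_k$ at $W_k$, so a solution exists.

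**Proposition 4.1.** Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies (2) for every candidate. The probability that it ever rejects a proposal is at most $\rho/\delta$.

Equation (3) lowers the threshold only by the expected excess of the next risk over it. A backup whose risk will stay below the threshold costs nothing, however many such backups are proposed.

### 4.2 Sampled audit

Estimating the excess in (3) to a fixed accuracy would not be enough, since the errors would add up over time. We instead generate an event whose probability is at least the excess, and is negligible well below the threshold.

Fix integers $M\ge3$ and $k_0\ge8$, and put
$$\delta=2/M,\qquad L_k=1+\lceil 7\ln(k+k_0)\rceil .$$

**Algorithm 2.** At time $k$, run the following test $M$ times independently.

1. Roll out $\beta_k$ from $h_k$. If it succeeds, the test ends. Otherwise let $h'$ be the simulated history up to time $k+1$, and set a counter $\ell=1$.
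2. Repeat while $0<\ell<L_{k+1}$. With probability $1/(M+1)$, decrease $\ell$ by one. Otherwise roll out the rest of $\beta_k$ afresh from $h'$, and increase $\ell$ by one if this rollout fails.
3. Raise an alarm if $\ell$ has reached $L_{k+1}$.

If there is no alarm, apply the first input of $\beta_k$ and store $\beta_k$. At the first alarm, stop testing and *take over* by following the stored plan $\beta_{k-1}$.

The counter drifts upward exactly when the risk at $h'$ exceeds $1/M$. A failed rollout is thus usually excused if failure was still unlikely after its first step.

**Theorem 4.2.** Let Assumptions 3.1 and 3.2 hold. For every candidate, Algorithm 2 has the following properties.

(i) With probability at least $1-\delta$, no constraint is ever violated and the plan followed after a takeover succeeds. In particular, (2) holds.

(ii) The probability that a takeover ever occurs is at most $3\rho/\delta$.

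(iii) The expected number of rollouts in the first $K$ steps is at most
$$M\Big(16K+2L_K^2\sqrt{K+k_0}\Big).$$

Part (i) requires nothing of the candidate. Its plans may be wrong, and the learner may be trying to cause a violation.

For the converse, a *black-box audit* is a rule for passing or taking over whose only access to the model is through rollouts of the stored and proposed plans. We call it *sound* if it satisfies (2) for every model and candidate under our assumptions. We call it *transparent* if it takes over with probability at most $1/4$ whenever $\rho\le\delta/12$. Algorithm 2 is sound and transparent.

**Theorem 4.3.** Let $\delta\le1/8$.

(a) There is a scalar system with a fixed backup on which the following holds. If a filter of any kind satisfies (2) for every learner, and intervenes on each learner with probability at most $\lambda\rho$, then $\lambda\ge1/(2\delta)-1$.

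(b) There are a model and a candidate on which every sound and transparent black-box audit uses at least $1/(8\delta)$ rollouts in expectation at every step.

(c) Suppose in addition that all rollouts start from the current actual history. Then there are a model and a candidate on which the audit uses at least $K^2/(6144\,\delta)$ rollouts in expectation in the first $K$ steps, for every $K\ge192$.

Part (c) shows why the restarts in step 2 are needed. Without them, no analysis of the rollouts improves on the quadratic total cost of a union bound.

### 4.3 Design parameters

$M$: This sets the safety level. The level $0.95$ of the pendulum example in WZ corresponds to $M=40$. A proposal of zero risk costs exactly $M$ rollouts. Under a real-time limit, an unfinished audit may be treated as an alarm. The proof of Theorem 4.2(i) covers this.

*The candidate:* A takeover need not end learning. Let designs $1,2,\dots$ be given, for instance the filter of WZ with increasingly cautious parameters. Start design $j+1$ when the plan followed after the $j$th takeover ends in $\mathcal S^t$. Audit design $j$ with its own parameter $M_j$.

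**Corollary 4.4.** If $\sum_j2/M_j\le\delta$, this scheme satisfies (2). If design $j$ satisfies the condition of Lemma 3.5(a), then with probability at least $1-\frac32M_j\varepsilon$ there are fewer than $j$ takeovers in total.

*The backups and $k_0$:* One can also audit a learner directly. Let $\Pi$ be a finite set of at least two $N$-step feedback laws. Let $\beta_k$ apply the learner's request, then draw $n=\lceil8M\ln|\Pi|\rceil$ scenarios from the posterior and follow the member of $\Pi$ that fails in the fewest. Each rollout now contains one scenario problem. Let $R_k$ be the smallest risk at $h_k$ of any member of $\Pi$, and put $\rho_\Pi=\sup_\nu\mathbb E[R_\nu;\nu<\infty]$.

**Corollary 4.5.** With these plans, Theorem 4.2(i) and (iii) hold, and a takeover occurs with probability at most $9\rho_\Pi/\delta+1/k_0$.

Thus the audit competes with always knowing the best backup in $\Pi$, and the number of scenarios does not grow with time.

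*The sampler:* Multiplicative errors in the model do not compound over time.

**Corollary 4.6.** Suppose rollouts use a kernel $\tilde P$ with $P\le\kappa\tilde P$. Suppose also that the risk of each proposed plan at each history is at most $\kappa$ times its risk under $\tilde P$. Then Theorem 4.2(i) holds with $\kappa(1+\kappa)/M$ in place of $\delta$.

## 5 Application to analytical examples

### 5.1 Backups that are never used

Let $\theta\sim\mathcal N(0,I_p)$. A vehicle can move to any position $z$ on the unit sphere, or stop. Stopping at $z$ violates a constraint if $\theta^\top z>b$. Nothing about $\theta$ is observed before stopping. The learner tours a fixed dense sequence of positions, and each plan is to move and then stop.

Every backup has risk $q=\Pr(\mathcal N(0,1)>b)$, so $\rho=q$ for every $p$. A filter that requires success for all $\theta$ in a fixed credible set permits the whole tour only if that set lies in the ball of radius $b$. This requires $\Pr(\chi_p^2\le b^2)\ge1-\delta$, so $b$ must grow like $\sqrt p$. A filter that adds up the risks stops after $\delta/q$ steps.

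For $\delta=0.05$ and $b=4$, the first filter ends the tour whenever $p\ge9$, and the second ends it within 1600 steps. Algorithm 2 permits the entire infinite tour with probability above $0.998$, for every $p$.

Now suppose that $\theta^\top z$ is revealed on arrival. Let the learner visit $p$ orthogonal positions and stop at the first bad one. Each proposal to move still has risk $q$, but accepting them all leads to failure with probability $1-(1-q)^p$. The restarts in Algorithm 2 distinguish these two situations.

### 5.2 Regression models with unlimited interventions

Consider $x(k+1)=\theta^\top\phi(x(k),u(k))$ with $p$ features, no noise and any prior. This is the form of the dynamics in both examples of WZ. Suppose the candidate either adopts a fresh deterministic plan of current risk at most $q$, or proposes its stored plan again. We claim that
$$\rho\le(p+1)q,$$
however often the learner pushes against the constraints.

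Call a step *informative* if its feature vector lies outside the span of the earlier ones. This is known before the input is applied, and there are at most $p$ such steps. At any other step the next state is determined by the past, so the risk of the plan does not change.

Hence at most $p$ plans are followed through an informative step, and each has risk at most $q$ just before its first one. The probability that any of them would fail is at most $pq$. If an interruption finds any other plan in store, that plan has risk at most $q$. This proves the claim.

For these models, a design that is accurate plan by plan therefore rarely triggers the audit. If the design is inaccurate, Theorem 4.2(i) still applies.

## 6 Conclusion

Given a correct model that can be sampled, a terminal safe set and a learner without private information, an all-time chance constraint can be enforced around any predictive filter at a constant average simulation rate. The interference is optimal up to a constant, and so is the rate among black-box audits. Two questions remain open: the best interference constant, and which structural assumptions allow fewer than order $1/\delta$ simulations when $\delta$ is very small.

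## A Appendix

### A.1 Proofs of Lemma 3.5 and Proposition 4.1

*Proof of Lemma 3.5.* In case (a), a run interrupted at any time can fail only if $\theta\notin C$.

In case (b), fix a stopping time $\nu$. Consider the learner that imitates the given one before $\nu$ and makes the constant request from $\nu$ on. It can evaluate $\nu$, because it can compute the outputs of the deterministic filter. On $\{1\le\nu<\infty\}$ its run is the interrupted run. Since $V_0=0$, its violation probability is at least $\mathbb E[V_\nu;\nu<\infty]$. By hypothesis this probability is at most $\varepsilon$. ∎

*Proof of Proposition 4.1.* By (3), $W_k$ is a nonnegative martingale with $W_k\ge V_k$. A violation by time $k$ gives $V_k=1$, so it has probability at most $\mathbb EW_k=\delta$. Letting $k\to\infty$ gives (2).

For the second claim, follow the free run, which agrees with Algorithm 1 until the first rejection. Let $\nu$ be the first $k\ge1$ such that either $\beta_{k-1}$ would be rejected, or it is accepted and $V_k>c_{k-1}$. Put $Z_k=W_k$ for $k<\nu$ and $Z_k=V_\nu$ for $k\ge\nu$.

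Suppose $k<\nu$. If $\beta_k$ is accepted, then $Z_{k+1}=W_{k+1}$ has conditional mean $W_k$. Otherwise $Z_{k+1}=V_{k+1}$ has conditional mean greater than $W_k$. Hence $Z$ is a submartingale. For $1\le k<\nu$ we have $W_k=c_{k-1}\le W_{k-1}$, so $W_k\le\delta$. Therefore
$$\delta\le\mathbb EZ_k\le\delta\Pr(\nu>k)+\rho .$$
This gives $\Pr(\nu<\infty)\le\rho/\delta$, and any rejection implies $\nu<\infty$. ∎

### A.2 Proof of Theorem 4.2

We first analyze one test, and then compare the simulated successors with the real one. For $y\ge0$ define
$$S_L(y)=\sum_{i=0}^{L-1}y^i,\qquad \psi_L(y)=\frac{y^L}{S_L(y)} .$$
The function $\psi_L(y)=(y^{-1}+\dots+y^{-L})^{-1}$ is increasing. Since $S_L(y)+y^L=1+yS_L(y)$,
$$1+\psi_L(y)=y+\frac1{S_L(y)}\ \ge\ y. \tag{4}$$

**Lemma A.1.** Consider a test with counter limit $L$. Condition on the first transition of its first rollout. Let $v$ be the risk of the plan after this transition, and put $y=Mv$. The test raises an alarm with probability $\psi_L(y)/M$. Its expected number of rollouts is at most $L$, and at most $1/(1-y)$ if $y<1$.

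*Proof.* The case $v=0$ is trivial. Otherwise the counter is started with probability $v$. In each iteration it moves up with probability $y/(M+1)$ and down with probability $1/(M+1)$. By the gambler's ruin formula, it reaches $L$ before $0$ with probability $r=y^{L-1}/S_L(y)$. The alarm probability is $vr=\psi_L(y)/M$.

Given that the counter is started, let $U$ be its expected number of upward moves. By Wald's identity, it makes $U/v$ rollouts and $U/y$ downward moves in expectation. The whole test therefore makes $1+v\cdot U/v=1+U$ rollouts in expectation. The expected final value of the counter is $Lr=1+U-U/y$. Solving for $U$ gives
$$U=\frac{\sum_{i=0}^{L-1}i\,y^i}{\sum_{i=0}^{L-1}y^i}$$
for $y\ne1$, and by continuity also for $y=1$. Thus $U\le L-1$. For $y<1$, the same equation gives $U=y(1-Lr)/(1-y)\le y/(1-y)$. ∎

Let the audit watch the free run without acting on it, and let $\tau$ be the time of its first alarm. The audited loop agrees with the free run up to time $\tau$. Put
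$$y_k=MV_k,\qquad \psi_k=\psi_{L_k}(y_k),\qquad H_k=\frac1M\,\mathbb E[\psi_{k+1}\mid\mathcal F_k].$$
Condition on $\mathcal F_k$ and on the audit's random numbers before time $k$. By Assumption 3.1, the simulated successors and the real successor are then independent and identically distributed. By Lemma A.1, each test at time $k$ raises an alarm with probability $H_k$, independently of the other tests and of $\psi_{k+1}$.

*Step 1: safety.* For $H\in[0,1]$,
$$MH(1-H)^M\le MH(1-H)^{M-1}\le1-(1-H)^M .$$
The middle term is the probability of exactly one alarm in $M$ tests, and the right side is that of at least one. Consequently,
$$\mathbb E\sum_{k<\tau}\psi_{k+1}
=\sum_{k\ge0}\mathbb E\big[(1-H_k)^M\,MH_k;\ \tau\ge k\big]
\le\sum_{k\ge0}\Pr(\tau=k)\le1. \tag{5}$$

Let $\nu$ be the earlier of $\tau$ and the first time the state leaves $\mathbb X$. If $\nu=\infty$, nothing fails. If $\nu<\infty$, the conditional failure probability is $V_\nu$, which equals one after a violation. Since $V_0=0$ and $\nu\le\tau$, inequality (4) gives
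$$MV_\nu\le1+\sum_{k<\tau}\psi_{k+1}.$$
By (5), the failure probability is at most $2/M=\delta$. The same bound holds if a time-out or another non-anticipating rule makes $\nu$ smaller.

*Step 2: interference.* Let $\sigma$ be the first $k\ge1$ with $y_k>3/4$. A union bound over the $M$ tests gives
$$\Pr(\tau=k<\sigma)\le\mathbb E[MH_k;\ k<\sigma]=\mathbb E[\psi_{k+1};\ k<\sigma].$$
Summing over $k$ and adding $\Pr(\sigma<\infty)$ yields
$$\Pr(\tau<\infty)\le\mathbb E[1+\psi_\sigma;\ \sigma<\infty]+\sum_{k\ge1}\mathbb E[\psi_k;\ k<\sigma].$$

For $k\ge1$ we have $L_k\ge17$. If $y>3/4$, then $yS_{L_k}(y)\ge\sum_{i=1}^{17}(3/4)^i\ge8/3$. Hence (4) gives $1+\psi_\sigma\le\frac{11}8y_\sigma$.

For $k<\sigma$ we use $7\ln(4/3)>2$ to obtain
$$\psi_k\le y_k\,(3/4)^{L_k-1}\le\frac{y_k}{(k+k_0)^2}.$$
Therefore
$$\Pr(\tau<\infty)\le\frac{11}8\,\mathbb E[y_\sigma;\ \sigma<\infty]+\sum_{k\ge1}\frac{\mathbb E[y_k;\ k<\sigma]}{(k+k_0)^2}. \tag{6}$$
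Both $\sigma$ and each fixed $k$ are stopping times, so every expectation in (6) is at most $M\rho$. Also $\sum_{k\ge1}(k+k_0)^{-2}\le1/k_0\le1/8$. Thus $\Pr(\tau<\infty)\le\frac32M\rho=3\rho/\delta$.

*Step 3: cost.* Call a test *hard* if its simulated successor has $y>15/16$. By Lemma A.1, every other test costs at most $16$ rollouts in expectation. In $K$ steps these contribute at most $16MK$.

A hard test in the first $K$ steps raises an alarm with conditional probability at least
$$\frac{(15/16)^{L_K}}{M L_K}.$$
Testing stops at the first alarm, so the expected number of alarms is at most one. The expected number of hard tests is therefore at most $ML_K(16/15)^{L_K}$. Each costs at most $L_K$ rollouts in conditional expectation. Finally, $7\ln(16/15)<1/2$ gives $(16/15)^{L_K}\le2\sqrt{K+k_0}$. This proves (iii). ∎

### A.3 Proof of Theorem 4.3

*Part (a).* Let $\theta$ be uniform on $[0,1]$, and take
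$$x(k+1)=\max\{0,u(k)-\theta\},\qquad \mathbb U=[0,1],\qquad \mathbb X=\mathcal S^t=\{0\}.$$
The backup is $u=0$. Fix an integer $n$. For $v\in\{1/n,\dots,1\}$, learner $v$ requests $1/n,2/n,\dots,v$ and then $0$ forever. Its interruptible risk is $v$.

Let $\Theta$ be the last level that the filter passes before its first intervention on learner $1$, when all observed states are zero. Set $\Theta=0$ if it intervenes at once, and $\Theta=1$ if it passes every level. This variable depends only on the filter's random numbers. Learner $1$ causes a violation if $\theta<\Theta$, so $\mathbb E\Theta\le\delta$.

Learner $v<1$ is overruled if $\Theta<v\le\theta$. Hence $(1-v)\Pr(\Theta<v)\le\lambda v$, which implies $\Pr(\Theta\ge v)\ge(1-(\lambda+1)v)_+$. It follows that
$$\delta\ge\mathbb E\Theta\ge\frac1n\sum_{i=1}^{n-1}\Big(1-(\lambda+1)\frac in\Big)_+ .$$
As $n\to\infty$, the right side tends to $1/(2(\lambda+1))$. This proves (a).

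For the remaining parts, the state consists of a clock and a mode, which is *rest*, *moving* or *crashed*. Only *crashed* violates the constraints, and $\mathcal S^t$ is *rest*. Unless a crash occurs, the input *go* leads to *moving* and the input *stop* leads to *rest*. The candidate always proposes the plan (*go*, *stop*).

*Part (b).* In the base model there are no crashes, so the audit passes all proposals with probability at least $3/4$. Let $N_k$ be its number of rollouts at time $k$ in this model.

In an alternative model, *go* at time $k$ crashes with probability $4\delta$. Earlier rollouts are unaffected. We can couple the two runs so that they agree until a rollout at time $k$ crashes. In the alternative model the audit therefore passes $\beta_k$ with probability at least $3/4-4\delta\,\mathbb EN_k$. Soundness requires this probability to be at most $1/4$. Hence $\mathbb EN_k\ge1/(8\delta)$.

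*Part (c).* Each *go* now also draws an observed label, uniformly from $[0,1]$. In the base model, *stop* crashes from *moving* with probability $\rho=\delta/12$, regardless of the label. The interruptible risk is $\rho$. The first $K$ proposals therefore pass with some probability $a\ge3/4$.

Define $\gamma$ and $\rho'$ by
$$1-(1-\gamma)^K=4\delta,\qquad \gamma+(1-\gamma)\rho'=\rho .$$
Then $\gamma\le8\delta/K\le\rho/2$ and $\rho-\gamma\le\rho'\le\rho$.

We construct alternative models as follows. Split $[0,1]$ into $n$ equal cells. For each time $1,\dots,K$, mark each cell independently with probability $\gamma$. A label in a marked cell causes a crash at the next step, whatever the input. After an unmarked label at these times, *stop* crashes with probability $\rho'$. The audit is sound for each fixed marking, and hence on average over markings.

The audit sees finitely many labels before passing any given proposal. As $n\to\infty$, the probability that two independently drawn labels among them share a cell tends to zero. Soundness therefore also holds in the limiting experiment, in which every newly drawn label, real or simulated, receives its own independent mark.

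In that experiment, let $b$ be the probability that the first $K$ proposals pass when all real labels are unmarked. Summing over the time of the first marked real label gives
$$\delta\ge\sum_{k=1}^K(1-\gamma)^{k-1}\gamma\,b=4\delta b .$$
Thus $b\le1/4$.

With all real labels unmarked, a rollout of the proposal has exactly the same law as in the base model. The only difference is that a rollout of the stored plan fails with probability $\rho'$ in place of $\rho$. Let $N$ count the rollouts in the first $K$ steps of the base model. We may assume $\mathbb EN<\infty$.

Write $\mathrm{kl}$ for the relative entropy of two Bernoulli laws. The chain rule and data processing for sequential experiments (Kaufmann et al., 2016, Lemma 1), followed by Pinsker's inequality, give
$$\mathbb EN\cdot\mathrm{kl}(\rho,\rho')\ge\mathrm{kl}(a,b)\ge2(a-b)^2\ge\tfrac12 .$$
Moreover,
$$\mathrm{kl}(\rho,\rho')\le\frac{(\rho-\rho')^2}{\rho'(1-\rho')}\le\frac{4\gamma^2}{\rho}.$$
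Hence $\mathbb EN\ge\rho/(8\gamma^2)\ge K^2/(6144\,\delta)$. ∎

### A.4 Proofs of the corollaries

*Corollary 4.4.* Apply Theorem 4.2 conditionally on the history at which each design starts. Summing the bounds in (i) gives (2). The conditional interruptible risk of design $j$ is at most the posterior probability of $\theta\notin C$, whose expectation is at most $\varepsilon$. Part (ii) then bounds the probability of a $j$th takeover by $\frac32M_j\varepsilon$. ∎

*Corollary 4.5.* Fix a history $h_k$ with $k\ge1$. Let $r(\pi)$ be the risk of $\pi\in\Pi$, let $F(\pi)$ count its failures in the $n$ scenarios, and let $\hat\pi$ minimize $F$. Since $1-e^{-1}\ge1/2$,
$$\mathbb E\exp\big(nr(\pi)/2-F(\pi)\big)\le1\quad\text{for each }\pi .$$
Summing over $\Pi$ and applying Jensen's inequality gives $\mathbb E[nr(\hat\pi)/2-F(\hat\pi)]\le\ln|\Pi|$. Also $\mathbb EF(\hat\pi)\le nR_k$. Therefore
$$V_k=\mathbb E\,r(\hat\pi)\le2R_k+\frac1{4M}.$$
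At time $\sigma$ we have $MV_\sigma>3/4$, so $V_\sigma\le3R_\sigma$. The first term of (6) is thus at most $\frac{33}8M\rho_\Pi\le9\rho_\Pi/\delta$. The second is at most $1/k_0$, since $y_k\le3/4$ before $\sigma$. ∎

*Corollary 4.6.* Define $\psi_k$ using the risks under $\tilde P$, and let $H_k$ be the alarm probability of one test. Since $P\le\kappa\tilde P$, we have $\mathbb E[\psi_{k+1}\mid\mathcal F_k]\le\kappa MH_k$. The bound in (5) therefore becomes $\kappa$. By (4) and the assumption on risks,
$$MV_\nu\le\kappa\Big(1+\sum_{k<\tau}\psi_{k+1}\Big).$$
Taking expectations gives a failure probability of at most $\kappa(1+\kappa)/M$. ∎
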